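# Restless bandits with ACK/NACK feedback: a sharp height bound for optimal memory and transcendence of the Whittle index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-project problem that defines the Whittle index of a two-state hidden Markov project with one-sided ACK/NACK feedback. Niño-Mora obtained finite formulas for this model outside an intermediate range of thresholds. Inside that range, action itineraries can have any period or be Sturmian, and his evaluation is numerical. We determine how far finite formulas extend. For a project with algebraic parameters, an algebraic charge of bounded degree at which optimal control needs $n$ memory states has logarithmic height $\Omega(n)$. Rational charges attain this order. A continuum of charges require infinite memory, and all of them are transcendental. Hence every rational instance has a finite-state optimal policy and a rational, exactly computable value, whatever the discount factor. The proof turns the index equation into a linear identity and applies Mahler's method along the renormalization of the belief dynamics.

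## 1 Introduction

### 1.1 Background and motivation

A *project* is a hidden Markov chain with a good and a bad state. Activating it in the good state produces a rewarded ACK with probability $\kappa<1$. In all other cases no ACK arrives. The model describes spectrum access with sensing errors. Whittle's approach [22] to scheduling many such projects rests on solving one project with a charge $\lambda$ per activation.

Niño-Mora [19] analyzes threshold policies through the *no-ACK skeleton*, the deterministic belief path between ACKs. Let $x^1<x^0$ be the fixed points of the active and passive updates. For thresholds outside $(x^1,x^0)$ he gives finite formulas. For thresholds inside, he truncates infinite series, and he shows that this range consists of Christoffel intervals, with periodic itineraries, and Sturmian points, with aperiodic ones.

Periodic itineraries give geometric series. So the reach of finite formulas depends on two questions. Can an instance with rational data have a Sturmian optimal threshold? If not, how long can its optimal period be?

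### 1.2 Related work on threshold policies, finite memory, and Sturmian numbers

#### 1.2.1 Threshold policies and index computation

With perfect feedback the index has a closed form [14]. With imperfect feedback, Liu, Weber and Zhang [13] prove threshold optimality under a restriction on the discount factor, and they approximate the index. See [12] for recent approximations in a multi-state model. The analysis in [19] uses the partial conservation laws (PCL) of [18] and the word structure that Dance and Silander [5] found for Kalman-filter bandits. Control up to the first ACK resembles the moving-target search problem of [16].

#### 1.2.2 Finite-state optimal policies

Sondik [20] identified policies with piecewise linear value functions, but an optimal policy need not be of this kind. For general partially observed problems, comparing the discounted value with a given rational number is undecidable [17].

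#### 1.2.3 Closest work on arithmetic obstructions

Laurent and Nogueira [7, 8] proved that contracted rotations, and more general two-interval piecewise affine maps, have rational rotation number when their parameters are algebraic. In a restricted case they also bound the period [7]. They use the transcendence of Hecke–Mahler values due to Loxton and van der Poorten [10], since extended in [2]. Luca, Ouaknine and Worrell [11] treat limit sets of contracted rotations. Sturmian continued fractions with integer partial quotients are transcendental [1].

In those dynamical results the discontinuity of the map is part of the data. Here it is the solution of an optimization problem. The given number $\lambda$ is a ratio of discounted Sturmian series of matrix products, and it also depends on a second orbit, the one that follows an ACK.

### 1.3 Goals, approach, and contributions

Our contributions are the following.

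- **(C1)** We prove that the height of an algebraic charge is at least linear in the memory needed for optimal control (Theorem 2.1).
- **(C2)** We construct charges showing that the order is sharp and that algebraicity is needed (Theorem 2.2).
- **(C3)** We deduce that the index is transcendental at every Sturmian point, and that every rational instance can be solved exactly (Corollary 2.3).

We sum the jumps in the slope of the value function to obtain a linear identity for the index. We then renormalize, replacing the two actions by two long blocks of actions. A charge of small height with a long period would yield an algebraic relation among certain fixed power series, and we show that no such relation exists.

Using Liouville's inequality for large partial quotients and Mahler's method [15] for bounded ones follows [2, 10]. Other borrowed ideas are credited where they appear. We prove the threshold structure we need, so we do not assume the PCL-indexability conjecture of [19], and we do not decide it.

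### 1.4 Organization of the paper

Section 2 states the results. Section 3 analyzes the skeleton, and Section 4 states the arithmetic tools. Section 5 proves the main results, and Section 6 concludes. Appendices A and B prove the statements of Sections 3 and 4.

## 2 Single-project model and main results

### 2.1 The $\lambda$-charge problem

The hidden chain has transition probabilities $p_{ij}>0$, with $1$ the good state and $\rho\triangleq p_{11}-p_{01}>0$. Let $0<\kappa<1$, let $0<\beta<1$ be the discount factor, and normalize the ACK reward to one. An ACK resets the belief to $p_{11}$. Otherwise the passive and active updates are
$$
\phi^0(x)\triangleq p_{01}+\rho x,\qquad \phi^1(x)\triangleq p_{01}+\rho\frac{(1-\kappa)x}{1-\kappa x}.
$$
The optimal value $V=V(\cdot\,;\lambda)$ is the bounded solution of
$$
V(x)=\max\Big\{\kappa x-\lambda+\beta\kappa xV(p_{11})+\beta(1-\kappa x)V(\phi^1(x)),\ \beta V(\phi^0(x))\Big\}.\tag{1}
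$$
For $\lambda\notin[0,\kappa]$ a constant action is optimal.

We take the following facts from [19, Section 4.1 and Appendix A.1]. Each update has a unique fixed point in $[0,1]$, and $p_{01}<x^1<x^0<p_{11}$. In the coordinate $\log(x/(1-x))$, both updates have derivative in $(0,1)$.

A *controller* is a deterministic finite automaton whose states are labeled by actions and whose input is whether an ACK arrived. Let $\operatorname{mem}(x,\lambda)$ be the least number of states of a controller that is optimal from belief $x$, or $\infty$ if there is none.

### 2.2 Heights

Let $h$ be the absolute logarithmic Weil height, so $h(a/b)=\log\max(|a|,|b|)$ for a reduced fraction. The project is *algebraic* if $p_{01},p_{10},\kappa,\beta$ are algebraic. Positive constants $c,C$ may change from line to line. They depend on the project and on a bound for the degree of $\lambda$.

A number, vector or matrix has *size* $O(n)$ if its entries are algebraic, of bounded degree and of height $O(n)$. We use these standard facts [23, Chapter 3].

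- Size $O(n)$ is preserved by boundedly many field operations and square roots.
- A sum of $O(n)$ products, each with $O(n)$ factors from a fixed finite set of algebraic matrices, has size $O(n)$.
- *Liouville's inequality:* a nonzero number of size $O(n)$ has modulus between $e^{-Cn}$ and $e^{Cn}$. If $Q$ is a polynomial of degree $q$ over a fixed number field and $X$ has size $O(n)$, then $Q(X)=0$ or $|Q(X)|\ge c_Qe^{-Cqn}$, with $C$ independent of $Q$.

### 2.3 Main results

Sturmian points are defined in Section 3.2. Lemma 3.4 shows that the Whittle index $\lambda^*(z)$ exists at each $z\in(x^1,x^0)$.

**Theorem 2.1 (Height lower bound).** *Fix an algebraic project and $d\ge1$. There is $c>0$ such that, for every belief $x$ and every real algebraic $\lambda$ of degree at most $d$,*
$$
1+h(\lambda)\ \ge\ c\cdot\operatorname{mem}(x,\lambda).
$$

**Theorem 2.2 (Sharpness).**

(a) *For every algebraic project and $n\ge2$, some rational $\lambda$ has $h(\lambda)\le Cn$ and $\operatorname{mem}(x,\lambda)\ge n$ for all $x$.*

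(b) *For every project and each of its continuum many Sturmian points $z$, $\operatorname{mem}(x,\lambda^*(z))=\infty$ for all $x$.*

(c) *For all $p_{01},p_{10},\kappa$ there are a real $\beta\in(0,1)$ and a rational $\lambda$ with $\operatorname{mem}(x,\lambda)=\infty$ for all $x$.*

**Corollary 2.3 (Transcendence and exact solution).**

(a) *The Whittle index of an algebraic project is transcendental at every Sturmian point.*

(b) *If $p_{01},p_{10},\kappa,\beta,\lambda,x$ are rational, then $V(x;\lambda)$ is rational. One algorithm computes it, with an optimal controller, for all such inputs. For a fixed project it runs in time polynomial in the bit lengths of $\lambda$ and $x$.*

## 3 Optimal itineraries via the no-ACK skeleton

Appendix A proves the statements in this section. Only Lemma 3.6 uses algebraicity.

### 3.1 Reduction to the pre-ACK problem

Write $\mathbf x\triangleq(x,1-x)^{\mathsf T}$ and
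$$
P\triangleq\begin{pmatrix}p_{11}&p_{01}\\p_{10}&p_{00}\end{pmatrix},\qquad Y\triangleq\operatorname{diag}(1-\kappa,1),\qquad B_0\triangleq\beta P,\qquad B_1\triangleq\beta PY.
$$
The positive matrix $B_a$ acts on directions as $\phi^a$, and its column sums are at most $\beta$.

A *schedule* $a_0a_1\cdots$ lists the actions to be taken while no ACK arrives. For $\mu\in[0,\kappa]$, put $\mathbf c\triangleq(\kappa-\mu,-\mu)$ and associate with the schedule the row vector
$$
\sum_{t\ge0}a_t\,\mathbf c\,B_{a_{t-1}}\cdots B_{a_0}.\tag{2}
$$
Applied to $\mathbf x$ it gives $\widetilde\Theta-\mu\widetilde G$. Here, as in [19], $\widetilde\Theta$ is the expected discount at the first ACK, and $\widetilde G$ is the expected discounted work up to that ACK. In particular, its entries are at most one.

For $\mathbf y\ge0$, let $W(\mathbf y)$ be the maximum over schedules of (2) applied to $\mathbf y$. Dividing (1) by $1+\beta V(p_{11})$ gives the Bellman equation of $W$, with
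$$
\mu=\frac{\lambda}{1+\beta V(p_{11})},\qquad \lambda=\frac{\mu}{1-\beta W(\mathbf p_{11})}.\tag{3}
$$
These maps are Lipschitz and fix $0$ and $\kappa$, so they are inverse bijections of $[0,\kappa]$. The two problems have the same optimal actions.

**Lemma 3.1 (Threshold structure).** *There is a Lipschitz function $z=z(\lambda)$ on $[0,\kappa]$, with $z(0)<x^1$ and $z(\kappa)>x^0$, such that:*

(a) *If $z\ge x^1$, passivity is optimal on $[0,z]$, uniquely so below $z$. If $z\le x^0$, activity is optimal on $[z,1]$, uniquely so above $z$.*

(b) *If $z\notin(x^1,x^0)$, every belief has an optimal schedule $0^k1^\infty$ or $1^k0^\infty$ with $k\le C$.*

### 3.2 Itinerary organization via standard pairs

For a word $w=w_1\cdots w_k$, put $w(x)\triangleq\phi^{w_1}\circ\cdots\circ\phi^{w_k}(x)$ and $B_w\triangleq B_{w_1}\cdots B_{w_k}$. Thus *playing the block* $w$ means playing its last letter first. Let $x_w$ be the fixed point of $w$, and let $w_{1:i}$ be its prefix of length $i$.

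The *standard pairs* $(L,R)$ are obtained from $(0,1)$ by the two *moves*
$$
(L,R)\mapsto(L,LR),\qquad (L,R)\mapsto(RL,R).
$$
The *length* of a pair is $n\triangleq|L|+|R|$. We recall some classical properties [9, Chapter 2].

- $LR=p01$ and $RL=p10$ for a *central word* $p$. The two children have central words $Lp$ and $Rp$, and both begin with $p$. Hence $L^\infty$ and $R^\infty$ begin with $p$.
- $L$ and $R$ are balanced. Their proportions of 1s are Stern–Brocot neighbors, so the number of 1s in $LR$ is coprime to $n$.
- Along a sequence using both moves infinitely often, these proportions have a common irrational limit. The central words converge to a *Sturmian word*, meaning a balanced infinite word with irrational letter frequency.

Call $(x_R,x_L)$ the *cell* of the pair and $[x_{RL},x_{LR}]$ its *Christoffel interval*. The next two lemmas are a quantitative form of the description in [5] and [19, Appendix C].

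**Lemma 3.2 (Subdivision of cells).** *We have $x_R<x_{RL}<x_{LR}<x_L$, and $RL(y)<LR(y)$ on the closed cell. The closed cell lies in $p([x^1,x^0])$ and has diameter at most $Ce^{-cn}$.*

So a cell splits into its Christoffel interval and the cells of its two children. The *path* of $z\in(x^1,x^0)$ is the sequence of pairs whose cells contain $z$. Either it ends, with $z$ in a Christoffel interval, or it is infinite and $z$ is a *Sturmian point*.

Repeating one move forever shrinks the open cells to an excluded endpoint. Every other infinite sequence of moves determines one Sturmian point.

Fix $z\in(x^1,x^0)$. Its skeleton map is $\varphi(x)\triangleq\phi^1(x)$ for $x>z$ and $\varphi(x)\triangleq\phi^0(x)$ otherwise. Define the *core* and the *gap* by
$$
\mathcal K\triangleq(\phi^1(z),\phi^0(z)],\qquad \mathcal G\triangleq[\phi^1(\phi^0(z)),\phi^0(\phi^1(z))].
$$
By Lemma 3.2, $\varphi$ maps $\mathcal K$ injectively into itself, and $\mathcal K\setminus\varphi(\mathcal K)$ is $\mathcal G$ without its left endpoint. Let $n_0$ be the length of the last pair on the path that has a one-letter member.

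**Lemma 3.3 (Blocks and preimages).** *Let $z$ lie in the cell of $(L,R)$, and put $\mathcal J\triangleq[R(z),L(z)]$.*

(a) *With any tie-breaking at $z$, every orbit reaches $\mathcal K$ by repeating one action at most $n_0+C$ times, and reaches $\mathcal J$ within $n$ more steps. From $\mathcal J$ it plays a block $L$ or $R$ and returns to $\mathcal J$. Along the path the intervals $\mathcal J$ decrease, and each division into blocks refines the next.*

(b) *For $0\le k\le n-2$, exactly one $z_k\in\mathcal K$ has $\varphi^k(z_k)=z$. It reaches $z$ by playing $p_{1:k}$. For $k<n-2$ these points are distinct and interior to $\mathcal K$. They lie above $\mathcal G$ if $p_{k+1}=0$ and below $\mathcal G$ if $p_{k+1}=1$.*

(c) *If $z$ is in the Christoffel interval of $(L,R)$, every itinerary from $\mathcal K$ is a shift of the one that alternates $L$ and $R$, which has least period $n$. If $z$ is interior to that interval, blocks alternate under any tie-breaking.*

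### 3.3 A linear identity for the index

Let $z=z(\lambda)\in(x^1,x^0)$, and let $\alpha(x)$ be the row vector (2) of the itinerary from $x$. It is bounded and left-continuous, and it has right limits. Since $\alpha(x)\mathbf x=W(\mathbf x)$ is continuous,
$$
\alpha(z^+)-\alpha(z)=J\psi,\qquad \psi\triangleq(1-z,-z),\qquad |J|\le C.\tag{4}
$$

**Lemma 3.4 (The index in the intermediate regime).** *We have $J\ne0$. Each $z\in(x^1,x^0)$ equals $z(\lambda)$ for exactly one charge $\lambda^*(z)$. This charge is the Whittle index at $z$, and it is continuous and increasing in $z$.*

In the notation of [19], indifference at $z$ gives $f(z,z)=\lambda^*(z)g(z,z)$. So $\lambda^*$ also equals the marginal productivity index wherever that ratio is defined.

**Proposition 3.5 (Jump identity).** *Let $z(\lambda)$ lie in the cell of a pair with length $n$ and central word $p$. For $a\in\{0,1\}$ put*
$$
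\Psi^a\triangleq\sum_{0\le k<n-2:\ p_{k+1}=a}\psi B_{p_{1:k}}.
$$
*Then, for every $y\in\mathcal G$,*
$$
\mathbf c-\alpha(y)(I-B_1)=J\Psi^0+O(n\beta^n),\qquad \alpha(y)(I-B_0)=J\Psi^1+O(n\beta^n).\tag{5}
$$
*Moreover, $|J|\ge c$ when $n$ is large.*

**Lemma 3.6 (Endpoint charges and bounded runs).** *Let the project be algebraic.*

(a) *For each member $w$ of a standard pair, the limit $\lambda_w$ of $\lambda^*(z)$ as $z\to x_w$ is explicitly computable and has size $O(|w|)$.*

(b) *Let $\lambda$ have degree at most $d$, and put $H\triangleq1+h(\lambda)$. Every pair on the path of $z(\lambda)$ satisfies*
$$
n\le C\big(\min(|L|,|R|)+H\big).\tag{6}
$$

By (6), $n_0=O(H)$. Once $n/H$ is large, $\min(|L|,|R|)\ge cn$, and so runs of equal moves are bounded.

## 4 Renormalization and arithmetic tools

In this section the project is algebraic. Appendix B contains the proofs.

### 4.1 A normal form for long blocks

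The quantity $\det(BB'-B'B)/(\det B\det B')$ is unchanged by scaling, by simultaneous conjugation, and by both moves. So for every pair $(B_L,B_R)$ it equals its initial value,
$$
\Delta\triangleq\frac{\kappa^2p_{01}p_{10}}{\rho(1-\kappa)}>0.
$$
Consider the matrices
$$
M_0\triangleq\begin{pmatrix}u&0\\0&1\end{pmatrix},\qquad M_1\triangleq\begin{pmatrix}\eta+v&1-\eta-v\\ \eta&1-\eta\end{pmatrix}.
$$
They have invariant $\Delta$ when $\eta(1-v-\eta)(1-u)^2=\Delta uv$. Let $\eta=\eta(u,v)$ be the holomorphic solution that vanishes at the origin.

As Möbius maps, $M_0(y)=uy$ and $M_1(y)=1+v(y-1)/(1+\eta(y-1))$. Fix a bidisc on which $|u|,|v|<1/16$ and $|\eta|<1/12$. There the two maps send $\{|y|\le2\}$ to disjoint subsets of itself, with Lipschitz constant at most $2\max(|u|,|v|)$. Each infinite binary word $s$ therefore defines a holomorphic function $\Xi_s(u,v)$ with
$$
|\Xi_s-M_{s_{1:k}}(y)|\le4\big(2\max(|u|,|v|)\big)^k\qquad(|y|\le2).\tag{7}
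$$
If $uv\ne0$, distinct words give distinct values.

For $|\ell|,|r|<1/4$, put $\widehat B_0\triangleq\ell M_0$, $\widehat B_1\triangleq rM_1$ and
$$
\widehat\Psi_s^a(u,v,\ell,r)\triangleq\sum_{k\ge0:\ s_{k+1}=a}(1,-\Xi_s)\,\widehat B_{s_{1:k}}.
$$
By (7), all these functions have Taylor coefficients in $\mathbb Q(\Delta)$.

**Lemma 4.1 (Normal form).** *Suppose $\min(|L|,|R|)\ge cn$ and $n$ is large. There are a matrix $T$ and a point $X=(u,v,\ell,r)$, both of size $O(n)$, with $|X|\le e^{-c'n}$ for a constant $c'>0$, such that*
$$
TB_LT^{-1}=\widehat B_0,\qquad TB_RT^{-1}=\widehat B_1.
$$
*As a map on directions, $T$ sends the closed cell onto $[0,1]$.*

### 4.2 Independence, genericity, and a Diophantine estimate

Call functions on a polydisc *independent* if, on no nonempty open subset, they satisfy a nontrivial linear relation whose coefficients are algebraic functions. Call a sequence of points *generic* if each nonzero polynomial vanishes at only finitely many of its terms.

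**Lemma 4.2 (Functional independence).** *Let $s$ be Sturmian.*

(a) *$\Xi_s$ is transcendental over $\mathbb C(u,v)$. Equivalently, $1$ and $\Xi_s$ are independent.*

(b) *The four entries of $(\widehat\Psi_s^0,\widehat\Psi_s^1)$ are independent.*

**Lemma 4.3 (Generic levels).** *Suppose the path of $z_j$ contains a pair of length $N_j$ and satisfies (6) with $H=H_j\ge1$, where $N_j/H_j\to\infty$. Along a subsequence one can choose pairs $(L_j,R_j)$ on these paths, of lengths $n_j$, such that:*

(a) *$n_j/H_j\to\infty$ and $N_j/n_j\to\infty$;*

(b) *the moves following $(L_j,R_j)$ converge to an infinite sequence with bounded runs;*

(c) *the points $X_j$ of Lemma 4.1 form a generic sequence.*

Given $n_j\to\infty$, call a sequence $\varepsilon_j$ *negligible* if $\varepsilon_j=O(e^{-Kn_j})$ for every $K$.

**Lemma 4.4 (Linear forms with moving coefficients).** *Let $E_1,\dots,E_k$ be independent holomorphic functions near the origin, with Taylor coefficients in a number field. Let $X_j$ be a generic sequence of size $O(n_j)$ with $|X_j|\le e^{-cn_j}$. For any nonzero vectors $\omega_j$ of size $O(n_j)$, the sequence $\sum_i\omega_{j,i}E_i(X_j)$ is not negligible.*

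## 5 The lower bound and its sharpness

### 5.1 Bounding the path of an algebraic charge

**Proposition 5.1 (Length of the path).** *Let the project be algebraic, let $\lambda$ have degree at most $d$, and suppose $z(\lambda)\in(x^1,x^0)$. Every pair on the path of $z(\lambda)$ has length at most $C(1+h(\lambda))$.*

*Proof.* Suppose not. Then there are charges $\lambda_j$, with $H_j\triangleq1+h(\lambda_j)$, whose thresholds $z_j$ lie in cells of pairs of length $N_j$, where $N_j/H_j\to\infty$. Call these the *deep pairs*.

By Lemmas 3.3(a) and 3.6(b), the orbit of $p_{11}$ enters the core after $t_j=O(H_j)$ active steps, at a point $x_j$ of size $O(H_j)$. Let $K_j\le\infty$ be the number of successive preimages that $x_j$ has in the core. Along a subsequence, one of the following cases holds.

*Case 1: $K_j/H_j\to\infty$.* We may truncate $K_j$ to a finite value. Lengths at most double at each move, so we may replace the deep pairs by ancestors and assume $2N_j\le K_j$, still with $N_j/H_j\to\infty$. Apply Lemma 4.3, and let $T_j,X_j$ be given by Lemma 4.1.

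Consider the orbit segment of length $K_j$ that ends at $x_j$. By Lemma 3.3(a), after at most $N_j$ steps it is divided compatibly into the blocks of every pair down to the deep pair. Let $y_j$ be the belief at its last boundary of $(L_j,R_j)$-blocks. It precedes $x_j$ by fewer than $n_j$ steps, so it has size $O(n_j)$.

Read these blocks backward from $y_j$, writing $0$ for $L_j$ and $1$ for $R_j$. The resulting words have lengths tending to infinity. Along a subsequence they converge to an infinite word $s$.

We check that $s$ is Sturmian. Let $(L',R')$ be obtained from $(0,1)$ by any initial segment of the limiting moves. Every prefix of $s$ is a factor of a concatenation of $L'$ and $R'$. Hence $s$ has the irrational frequency determined by those moves. When $L'$ and $R'$ are long enough, a given prefix is a factor of $L'L'R'$ or of $R'R'L'$. These words are members of standard pairs, so $s$ is balanced.

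For each fixed $k$ and all large $j$, we have $T_j(y_j)\in M_{s_{1:k}}([0,1])$. By (7), $T_j(y_j)-\Xi_s(u_j,v_j)$ is negligible. This contradicts Lemmas 4.2(a) and 4.4.

*Case 2: $K_j=O(H_j)$.* We drop the index $j$ where convenient. The backward orbit ends at some $y\in\mathcal G$, which reaches $x_j$ by playing a word $w$ of length $O(H)$.

The itineraries from $y$ and from $p_{11}$ both continue with the itinerary from $x_j$. Eliminating $\alpha(x_j)$ gives
$$
W(\mathbf p_{11})=\mathbf c\,\mathbf e+\alpha(y)\,\mathbf g,\qquad \mathbf g\triangleq B_w^{-1}B_1^{t_j}\mathbf p_{11}\ne0,
$$
where $\mathbf e$ and $\mathbf g$ have size $O(H)$. Now $\mu=-\mathbf c(0,1)^{\mathsf T}$ and $\kappa=\mathbf c(1,-1)^{\mathsf T}$. So the second equation of (3) becomes
$$
\mathbf c\,\mathbf e'+\lambda\beta\,\alpha(y)\,\mathbf g=0,
$$
with $\mathbf e'$ of size $O(H)$. Define
$$
\omega_0\triangleq\mathbf e',\qquad \omega_1\triangleq(I-B_0)^{-1}\big((I-B_1)\mathbf e'+\lambda\beta\mathbf g\big).
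$$
These vectors have size $O(H)$. They are not both zero, since $z(0)<x^1$ forces $\lambda>0$.

Extend the notation to words by $\omega_{ww'}\triangleq\omega_w+B_w\omega_{w'}$. Proposition 3.5 for the deep pair, with central word $p$, yields
$$
\psi\,\omega_p=\Psi^0\omega_0+\Psi^1\omega_1=O(e^{CH}N\beta^N).\tag{8}
$$
Apply Lemma 4.3. The right side of (8) is then negligible. Each move transforms $(\omega_L,\omega_R)$ invertibly, so $(T\omega_{L_j},T\omega_{R_j})$ is nonzero. It has size $O(n_j)$.

Let $s$ be the Sturmian word obtained by applying the limiting moves to $(0,1)$. Fix $k$. For large $j$, the word $p$ begins with the image of $s_{1:k}$ under $0\mapsto L_j$, $1\mapsto R_j$. Also $T(z)\in M_{s_{1:k}}([0,1])$, by the argument of Lemma 3.2 with $(L_j,R_j)$ as the initial pair. Thus $T(z)-\Xi_s(u_j,v_j)$ is negligible.

Next, $\psi T^{-1}=\gamma\,(1,-T(z))$ with $|\gamma|\ge e^{-Cn_j}$, because $T$ has size $O(n_j)$. Divide (8) by $\gamma$ and expand $\omega_p$ over its first $k$ blocks. Up to a negligible error, these terms are the first $k$ terms of
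$$
\widehat\Psi_s^0(X_j)\,T\omega_{L_j}+\widehat\Psi_s^1(X_j)\,T\omega_{R_j}.\tag{9}
$$
Both remainders are $O(e^{(C-ck)n_j})$, with $c,C$ independent of $k$. So (9) is negligible, contradicting Lemmas 4.2(b) and 4.4. ∎

*Proof of Theorem 2.1.* By Lemma 3.1, Lemma 3.3(a),(c) and Proposition 5.1, every belief has an optimal schedule whose preperiod and period are $O(1+h(\lambda))$. A controller stores the schedules from $x$ and from $p_{11}$. It starts with the first, and it restarts the second after each ACK. ∎

### 5.2 Matching examples

*Proof of Theorem 2.2.* Every finite history without an ACK has positive probability. An optimal controller therefore takes optimal actions along it. By Lemma 3.1(a), when $z(\lambda)\in(x^1,x^0)$ it follows a skeleton orbit with some tie-breaking. If it has $k$ states, these actions are eventually periodic with period at most $k$.

(a) Take any standard pair of length $n$, such as $(0,0^{n-2}1)$. The endpoints of its Christoffel interval are distinct and have size $O(n)$, so they are at least $e^{-Cn}$ apart. Since $z(\cdot)$ is Lipschitz, the charges mapped to the interior form an interval of length at least $e^{-Cn}$. This interval contains a rational of height $O(n)$. Lemma 3.3(a),(c) gives eventual least period $n$ at that charge.

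(b) For every pair on the path, the orbit is eventually a concatenation of its blocks. Its frequency of activations is therefore irrational.

(c) Fix a Sturmian point $z$. It does not depend on $\beta$. Indifference in (1) gives
$$
\lambda^*(z)=\kappa z+\beta\big[\kappa zV(p_{11})+(1-\kappa z)V(\phi^1(z))-V(\phi^0(z))\big].
$$
We have $\phi^0(z)=\kappa zp_{11}+(1-\kappa z)\phi^1(z)$. The function $V$ is convex, and it has a kink at $z$ because $J\ne0$. Hence the bracket is positive.

So $\lambda^*(z)>\kappa z$, while $\lambda^*(z)\to\kappa z$ as $\beta\to0$. Moreover, $\lambda^*(z)$ is continuous in $\beta$, being the unique zero in $[0,\kappa]$ of a jointly continuous function. It therefore takes a rational value, and (b) applies. ∎

### 5.3 Exact computation

*Proof of Corollary 2.3.* Part (a) follows from Theorems 2.1 and 2.2(b).

For (b), first compare $\lambda$ with the charges $\lambda_1,\lambda_0$ of Lemma 3.6(a). If it lies strictly between them, follow the path of $z(\lambda)$ by comparing $\lambda$ with $\lambda_{RL}$ and $\lambda_{LR}$ at each pair. These numbers are explicit and at most quadratic over $\mathbb Q$. By Proposition 5.1 the descent stops at a length $n=O(1+h(\lambda))$. The algorithm does not need to know the constant.

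Lemma 3.1(b) or Lemma 3.3(a),(c) now lists $O(n^2)$ schedules that include an optimal one for every belief. The constants in those two lemmas are explicit crossing times. For each listed schedule, $\widetilde\Theta$ and $\widetilde G$ are rational, being sums of matrix geometric series. Maximizing over the list gives
$$
V(p_{11})=\max\frac{\widetilde\Theta(p_{11})-\lambda\widetilde G(p_{11})}{1-\beta\widetilde\Theta(p_{11})},\qquad V(x)=\max\big[(1+\beta V(p_{11}))\widetilde\Theta(x)-\lambda\widetilde G(x)\big].
$$
For a fixed project, all numbers involved have size $O(1+h(\lambda)+h(x))$. ∎

## 6 Conclusions

Finite formulas of the kind obtained in [19] extend to the optimal policy of every algebraic instance. The worst-case memory grows linearly with the height of the charge. Sturmian itineraries are optimal for a continuum of charges, but never for algebraic data.

Our constant comes from a compactness argument. We have no effective bound for it in terms of the project parameters. The time-average criterion is also not covered, since the proof uses $\beta<1$.

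## Appendix A. Proofs for the skeleton analysis

### A.1 Proofs for Section 3.1

*Proof of Lemma 3.1.* Define
$$
\delta(\mathbf y)\triangleq\mathbf c\mathbf y+W(B_1\mathbf y)-W(B_0\mathbf y),\qquad D(\mathbf y)\triangleq\mathbf c(I-B_0)\mathbf y+W(B_0B_1\mathbf y)-W(B_1B_0\mathbf y).
$$
The first is the advantage of activity. The second is the advantage of active-then-passive over passive-then-active. Two steps of the Bellman equation give
$$
\delta(\mathbf y)=D(\mathbf y)+\delta^+(B_1\mathbf y)-\delta^-(B_0\mathbf y).\tag{10}
$$

We show that $D$ increases. At each belief $\xi$, choose a supporting row vector $(\gamma_1(\xi),\gamma_0(\xi))$ of the convex homogeneous function $W\circ P$, of the form (2) times $P$. Its entries are at most one. By convexity, $\gamma_1$ is nondecreasing and $\gamma_0$ is nonincreasing.

For $1-\kappa\le e\le1$, the path
$$
\mathbf y(e)\triangleq\operatorname{diag}(e,1)\,P\operatorname{diag}\big((1-\kappa)/e,1\big)\,\mathbf x
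$$
runs from $YP\mathbf x$ to $PY\mathbf x$. Its derivative is $\big(p_{01}(1-x),\,-(1-\kappa)p_{10}x/e^2\big)^{\mathsf T}$. For each $e$, its normalized belief increases with $x$, since $\det P>0$. Integrating the derivative of $W\circ P$ along the path gives
$$
D(\mathbf x)=\kappa x\big[1-\beta p_{11}-\beta^2p_{10}\bar\gamma_0(x)\big]-\kappa\beta p_{01}(1-x)\big[1-\beta\bar\gamma_1(x)\big]-\mu(1-\beta).
$$
Here $\bar\gamma_i$ is an average of $\gamma_i$ along the path, with weights independent of $x$.

The first bracket is nondecreasing and at least $1-\beta$. The second is nonincreasing and positive. So $D$ is negative at $x=0$ and increases with slope at least $\kappa(1-\beta)$. Let $z$ be its zero, or $1$ if it has none. Since $D$ is Lipschitz in $\mu$, the function $z(\lambda)$ is Lipschitz.

If $z\ge x^1$, then $\phi^1$ preserves $[0,z]$. On that interval (10) gives $\sup\delta^+\le\beta\sup\delta^+$. Hence $\delta^+=0$ and $\delta\le D$ there. Symmetrically, if $z\le x^0$ then $\delta\ge D$ on $[z,1]$. This proves (a).

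At $\mu=0$ we have $\delta=0$ at belief $0$, so $z(0)<x^1$. At $\mu=\kappa$ we have $W=0$ and $\delta(\mathbf x)=\kappa(x-1)$, so $z(\kappa)>x^0$.

For (b), let $z\ge x^0$, and choose optimal actions that are passive on the invariant interval $[0,z]$. Above $z$, passive-then-active is suboptimal because $D>0$. Thus a $0$ is always followed by a $0$. Active iterates enter $[0,x^0]$ in bounded time, so the schedule is $1^k0^\infty$ with $k\le C$. The case $z\le x^1$ is symmetric. ∎

### A.2 Proofs for Section 3.2

*Proof of Lemma 3.2.* Assume inductively that $x_R<x_L$. On the closed cell, $R(y)\le y\le L(y)$. In the logit coordinate, contraction gives
$$
RL(y)-R(y)\le L(y)-y,\qquad L(y)-LR(y)\le y-R(y),
$$
with at least one inequality strict. Adding them gives $RL(y)<LR(y)$. Both compositions preserve the closed cell, with $RL(x_R)>x_R$ and $LR(x_L)<x_L$. The ordering of the fixed points follows.

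Since $L^\infty$ and $R^\infty$ begin with $p$, both $x_L$ and $x_R$ lie in $p([x^1,x^0])$. Contraction is uniform on the compact invariant interval $[x^1,x^0]$, which gives the diameter bound. ∎

*Proof of Lemma 3.3.* (a) Let $(1^{k-1}0,1)$ be the last pair on the path whose second member is $1$. Then $k<n_0$ and $z\ge x_{1^k0}>1^k(\phi^0(x^1))$. Active iterates fall below $\phi^0(x^1)$ in bounded time, and so below $z$ within $k$ further steps. The passive case is symmetric. The first crossing of $z$ lands in $\mathcal K$.

We prove by induction that, from $\mathcal J$, a first action $0$ begins block $L$ and a first action $1$ begins block $R$. These blocks end in $[LR(z),L(z)]$ and $[R(z),RL(z)]$ respectively, both inside $\mathcal J$. The claim is clear for $(0,1)$.

Suppose the next pair is $(RL,R)$, so that $z<RL(z)<LR(z)$. Then each $L$ is followed by $R$, which proves the claim for the child. The child's interval is $[R(z),RL(z)]$, and every other point of $\mathcal J$ enters it after one block $R$. This takes $|R|$ steps, which is the increase in the length of the pair. The other move is symmetric. Summing over the moves gives the bound $n$.

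(b) Starting at $z$, a first action $0$ leads to blocks $L$ then $R$, and a first action $1$ leads to $R$ then $L$. The actions at times $1,\dots,n-1$ do not depend on tie-breaking, so neither orbit is at $z$ at those times. At time $2$ the two orbits are at the endpoints of $\mathcal G$. By monotonicity, every point of $\mathcal G$ plays $p$ and does not meet $z$ before time $n-2$.

If the path ends at $(L',R')$, with central word $p'$, then $z\in[R'L'(z),L'R'(z)]=p'(\mathcal G)$. If the path is infinite, each move from $(L',R')$ to $(R'L',R')$ gives $z=R'(y)$ for some $y\in(z,L'(z))$. These words $R'$ become arbitrarily long and begin with $p$.

In both cases the points $z_k$ exist, and injectivity on $\mathcal K$ makes them unique. For $k<n-2$, the first paragraph of this part shows that they are distinct, differ from $\phi^0(z)$, and avoid $\mathcal G$. The relation $z_k=\phi^{p_{k+1}}(z_{k+1})$ determines their side of $\mathcal G$.

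(c) Now $RL(z)\le z\le LR(z)$, so blocks alternate from $(z,L(z)]$. If both inequalities are strict, they alternate from all of $\mathcal J$ under any tie-breaking. By coprimality, the alternating itinerary has least period $n$. All its $n$ shifts occur in $\mathcal K$.

The point $z_{n-2}$ lies in $\mathcal G$. Either it has no preimage in $\mathcal K$, or its successive preimages are $\phi^0(z)$ and $z$. So $z_0,\dots,z_{n-2}$ are the only interior points of $\mathcal K$ whose orbits meet $z$. They cut $\mathcal K$ into at most $n$ half-open intervals of constant itinerary, and no other itinerary can occur. ∎

### A.3 Proofs for Section 3.3

We use two observations. If the orbit of $x$ first meets $z$ after playing $w$, then
$$
\alpha(x^+)-\alpha(x)=\big(\alpha(z^+)-\alpha(z)\big)B_w.\tag{11}
$$
On an interval where no orbit meets $z$ before time $k$, the first $k$ actions are constant, so $\alpha$ varies by $O(\beta^k)$.

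*Proof of Lemma 3.4.* Fix $z$, and let $\mathbf c$ in (2) be an arbitrary row vector. The jump of $\alpha$ at $z$ is linear in $\mathbf c$.

Suppose the jump vanishes. At most $k$ points of $\mathcal K$ meet $z$ before time $k$. By the two observations, $\alpha$ varies by $O(k\beta^k)$ on $\mathcal K$ for every $k$, so it is constant there. Then $\alpha=\alpha B_0$ and $\alpha=\mathbf c+\alpha B_1$, which force $\mathbf c=0$.

The map from $\mathbf c$ to the jump is therefore injective. Hence $J\ne0$, and (4) determines the direction of $\mathbf c$, and so $\mu$, from $z$. The remaining assertions follow from Lemma 3.1 and the intermediate value theorem. ∎

*Proof of Proposition 3.5.* By (11) and Lemma 3.3(b), the jump at $z_k$ is $J\psi B_{p_{1:k}}$. Summing the jumps above and below the gap gives
$$
\alpha(\phi^0(z))-\alpha(y)=J\Psi^0+O(n\beta^n),\qquad \alpha(y)-\alpha(\phi^1(z))=J\Psi^1+O(n\beta^n).
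$$
Both $\phi^0(z)$ and $\phi^1(z)$ move into $\mathcal G$ in one step. So, up to $O(\beta^n)$,
$$
\alpha(\phi^0(z))=\mathbf c+\alpha(y)B_1,\qquad \alpha(\phi^1(z))=\alpha(y)B_0.
$$
This proves (5). Eliminating $\alpha(y)$ gives
$$
\mathbf c=J\,\mathcal C+O(n\beta^n),\qquad \mathcal C\triangleq\Psi^0+\Psi^1(I-B_0)^{-1}(I-B_1).\tag{12}
$$
The vector $\mathcal C$ is bounded, and the entries of $\mathbf c$ differ by $\kappa$. Hence $|J|\ge c$ for large $n$. ∎

*Proof of Lemma 3.6.* (a) Let $\mathcal C_w$ be $\mathcal C$ with $z$ replaced by $x_w$ and $p$ by $w^\infty$. Summing a geometric series shows that it has size $O(|w|)$. For any pair of length $n$ containing $w$, Lemma 3.2 and (12) give, throughout its cell,
$$
\mathbf c=J\,\mathcal C_w+O(e^{-cn}).\tag{13}
$$
Let $z\to x_w$ through descendants that retain $w$. We find that $(\kappa-\mu_w,-\mu_w)$ is a nonzero multiple of $\mathcal C_w$, where $\mu_w$ corresponds to $\lambda_w$. Thus $\mu_w$ is explicit and has size $O(|w|)$.

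By continuity $z(\lambda_w)=x_w$, so this threshold is optimal at $\lambda_w$. If $|w|\ge2$, it is an endpoint of the Christoffel interval of a pair of length $|w|$. By Lemma 3.3, its itinerary from $p_{11}$ has preperiod and period $O(|w|)$. If $|w|=1$, that itinerary is $1^\infty$ or $1^k0^\infty$ with $k\le C$. Now (3) shows that $\lambda_w$ is explicit and has size $O(|w|)$.

(b) Let $w$ be the shorter member of the pair. By (13), $\mathbf c$ is within $O(e^{-cn})$ of a multiple of $(\kappa-\mu_w,-\mu_w)$. Subtracting the two entries shows that the multiplier is $1+O(e^{-cn})$. By (3), $|\lambda-\lambda_w|\le Ce^{-cn}$.

On the other hand, $\lambda\ne\lambda_w$ because $z(\lambda)\ne x_w$. Liouville's inequality gives $|\lambda-\lambda_w|\ge e^{-C(|w|+H)}$, and (6) follows. ∎

## Appendix B. Proofs for the arithmetic tools

### B.1 The normal form

*Proof of Lemma 4.1.* Let $u,v$ be the derivatives of $L,R$ at $x_L,x_R$. Let $x_L',x_R'$ be their other fixed points on the projective line, and let $\ell,r$ be the Perron eigenvalues of $B_L,B_R$. By contraction and discounting, $u,v,\ell,r$ are exponentially small in $n$.

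Choose $T$ sending $x_L,x_R,x_L'$ to $0,1,\infty$. It conjugates the two maps to the forms $M_0,M_1$, with
$$
\eta=\frac{v-1}{T(x_R')-1},\qquad \frac1{T(x_R')}=\frac{(x_R'-x_L')(x_R-x_L)}{(x_R'-x_L)(x_R-x_L')}.\tag{14}
$$
Infinite values are read as limits. The matrices are positive, so $x_L',x_R'\notin[0,1]$, whereas $x_L,x_R\in[x^1,x^0]$. Hence $\eta=O(x_L-x_R)$. This is small, and $\Delta$ is invariant, so $\eta$ is the branch $\eta(u,v)$.

All the quantities have size $O(n)$. The pole of $T$ lies outside the closed cell, which therefore maps onto $[0,1]$. ∎

### B.2 Functional independence

Write $\operatorname{ord}$ for the order of vanishing at $t=\infty$. The next lemma is a special case of the function-field analogue of Schmidt's theorem. Its proof uses the Wronskian method of [4, 21].

**Lemma B.1 (Quadratic forms at an algebraic series).** *Let $\xi\in\mathbb C((1/t))$ be algebraic over $\mathbb C(t)$. If $Q=a_0+a_1\xi+a_2\xi^2\ne0$, with polynomials $a_i$ of degree at most $n$, then $\operatorname{ord}Q\le 5n/2+C_\xi$.*

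*Proof.* Work in the splitting field of $\xi$, inside the Puiseux series in $1/t$. Let $\mathcal L_k$ be the $\mathbb C$-span of the monomials of degree at most $k$ in the conjugates of $\xi$. Its dimension $l_k$ grows at most polynomially, so we can fix $k$ with $l_{k+2}\le 7l_k/6$.

The space $\mathcal V\triangleq\sum_i a_i\mathcal L_{k+2}$ is Galois-stable, contains $Q\mathcal L_k$, and has dimension at most $7l_k/2$. The Wronskian $\mathcal W$ of a basis of $\mathcal V$ is nonzero and is unique up to a constant. Galois automorphisms multiply it by roots of unity, so some power of it is rational.

Fix a basis $(e_m)$ of $\mathcal L_{k+2}$, and choose a basis of $\mathcal V$ among the $a_ie_m$. This shows that a nonzero polynomial depending only on $\xi$, multiplied by $\mathcal W$, is integral over $\mathbb C[t]$. A power of that product is a nonzero polynomial. Hence $\operatorname{ord}\mathcal W\le C_\xi$.

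Now take $Q$ times a fixed basis of $\mathcal L_k$, and complete it with at most $5l_k/2$ of the $a_ie_m$. Differentiation does not decrease $\operatorname{ord}$, so
$$
\operatorname{ord}\mathcal W\ge l_k\operatorname{ord}Q-\tfrac52l_kn-C_\xi.
$$
Comparing the two bounds proves the lemma. ∎

*Proof of Lemma 4.2(a).* Consider the maps $y\mapsto t+1/y$ and $y\mapsto t+\sqrt\Delta+1/y$. Their matrices have invariant $\Delta$. For large $|t|$, their attracting fixed points are $t+O(1/t)$ and $t+\sqrt\Delta+O(1/t)$. Their other fixed points are $O(1/t)$, and their multipliers $u(t),v(t)$ are asymptotic to $-t^{-2}$.

By (14), they are conjugate to $M_0,M_1$ by a map that is algebraic in $t$. Under this conjugacy, $\Xi_s(u(t),v(t))$ corresponds to the continued fraction $\xi(t)$ with partial quotients $t+s_k\sqrt\Delta$.

Suppose $\Xi_s$ is algebraic. The coefficients of its irreducible polynomial have only finitely many common zeros $(u,v)$. So the polynomial does not vanish identically over our curve, and $\xi$ is algebraic over $\mathbb C(t)$.

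We now follow [1], which proves that every Sturmian word begins with arbitrarily long squares. Let $s$ begin with $ww$, where $|w|=n$. Write $y\mapsto(ay+b)/(cy+d)$ for the continued-fraction map of $w$. Its coefficients have degree at most $n$, and $\operatorname{ord}(c\xi+d)=-n$.

If two words have longest common prefix of length $k$, the difference of their continued fractions has order exactly $2k$. The distinct words $s$ and $ws$ share at least $2n$ letters. Therefore
$$
c\xi^2+(d-a)\xi-b=(c\xi+d)\Big(\xi-\frac{a\xi+b}{c\xi+d}\Big)
$$
is nonzero and has order at least $3n$. For large $n$ this contradicts Lemma B.1. ∎

*Proof of Lemma 4.2(b).* Put $\widehat\psi\triangleq(1,-\Xi_s)$ and $\widehat\Psi\triangleq\widehat\Psi_s^0+\widehat\Psi_s^1$. Telescoping gives
$$
\widehat\psi-\widehat\Psi(I-\widehat B_0)=\widehat\Psi_s^1(\widehat B_0-\widehat B_1).
$$
Since $\det(\widehat B_0-\widehat B_1)\not\equiv0$, a nontrivial relation can be rewritten as $\widehat\psi\mathbf v_0+\widehat\Psi\mathbf v_1=0$, with $(\mathbf v_0,\mathbf v_1)$ algebraic and nonzero. Part (a) excludes $\mathbf v_1=0$. Fixing a general $(u,v)$ with $uv\ne0$, it suffices to show that $1$ and the two entries of $\widehat\Psi$ are independent as functions of $(\ell,r)$.

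Let $\nu$ be the frequency of $1$ in $s$. The form $\theta(i,j)\triangleq\nu i-(1-\nu)j$ is injective on $\mathbb Z^2$. We need the following fact.

$(*)$ *Let $\theta$ be bounded on an infinite set $\mathcal A\subset\mathbb Z^2$, and let $\chi^*$ maximize $\theta$ on a finite set $\mathcal F$. For infinitely many $\mathbf i\in\mathcal A$, the point $\mathbf i+\chi^*$ has only one representation in $\mathcal A+\mathcal F$.*

To see this, choose $\epsilon>0$ with $\theta(\chi^*)-\theta(\chi)>2\epsilon$ for the other $\chi\in\mathcal F$. Let $\theta^*$ be the limit superior of $\theta$ on $\mathcal A$. Infinitely many $\mathbf i$ have $\theta(\mathbf i)>\theta^*-\epsilon$. A second representation for such a point uses some $\mathbf i'$ with $\theta(\mathbf i')>\theta^*+\epsilon$, and there are only finitely many of those.

*Rational coefficients.* The support $\mathcal A$ of $\widehat\Psi$ consists of the letter counts of the prefixes of $s$. By balance, $\theta$ is bounded on it. The coefficient for the $k$th prefix is a nonzero multiple of $(1,-\Xi_{s_{k+1}s_{k+2}\cdots})$. The shifts of $s$ are distinct, so no two coefficients are proportional.

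Suppose $\widehat\Psi\mathbf Q$ is a polynomial for some polynomial vector $\mathbf Q\ne0$. Apply $(*)$ with $\mathcal F$ the support of $\mathbf Q$. Then infinitely many coefficients of $\widehat\Psi$ annihilate the same nonzero vector, which is impossible.

*Algebraic coefficients.* The matrices $M_a$ have maximum row sum below $2$. So $\widehat\Psi$ is holomorphic on the complete Reinhardt domain
$$
\Omega\triangleq\{(\ell,r)\in\mathbb C^2:\ |\ell|^{1-\nu}|r|^\nu<1/2\}.
$$
We claim that every algebraic function $\gamma$ meromorphic on $\Omega$ is rational.

After multiplying by a polynomial, $\gamma$ is integral over $\mathbb C[\ell,r]$. It is then holomorphic and has polynomial growth. Apply Cauchy's estimates on the tori $|\ell|=e^{\nu t}/4$, $|r|=e^{-(1-\nu)t}/4$, and let $t\to\pm\infty$. This shows that $\theta$ is bounded on the support of $\gamma$.

Being algebraic, $\gamma$ is annihilated by an operator $\sum_{\chi\in\mathcal F}\ell^{\chi_1}r^{\chi_2}q_\chi(\ell\partial_\ell)$ with nonzero polynomials $q_\chi$. If its support were infinite, $(*)$ would give $q_{\chi^*}(i)=0$ for infinitely many $i$. So the support is finite, proving the claim.

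Thus $\mathbb C(\ell,r)$ is algebraically closed in the field of meromorphic functions on $\Omega$. In characteristic zero, that field is then linearly disjoint from every algebraic extension of $\mathbb C(\ell,r)$. The rational case now gives the result. ∎

### B.3 Generic levels

*Proof of Lemma 4.3.* For a standard pair, let $d_1\triangleq\sqrt{\det B_L}$ and $d_2\triangleq\sqrt{\det B_R}$. Let $\tau_1,\tau_2,\tau_3$ be the traces of $B_L/d_1$, $B_R/d_2$ and their product. By Fricke's trace identities (see [6]), the point $(\tau,d_1,d_2)$ lies in $S\times(\mathbb C^*)^2$, where
$$
S:\quad \tau_1^2+\tau_2^2+\tau_3^2-\tau_1\tau_2\tau_3=4-\Delta.
$$
Since $\Delta\ne0$, the surface $S$ is irreducible and is smooth away from the origin. The two moves act as the automorphisms sending this point to
$$
(\tau_1,\tau_3,\tau_1\tau_3-\tau_2,\ d_1,d_1d_2)\qquad\text{and}\qquad(\tau_3,\tau_2,\tau_2\tau_3-\tau_1,\ d_1d_2,d_2).
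$$
Let $f$ be a composition that uses both moves.

*Step 1: $f$ has no periodic curve in $S$.* This is known from the dynamics of such surfaces [3], and we include a proof. Suppose there is one, and take a place at infinity of that curve. A power of $f$ fixes the place. As the moves of $f$ are repeated, the pole orders of the traces at that place are therefore periodic. Count a regular function as having order zero, and let $m>0$ be the largest order that occurs.

In each triple, $\tau_1\tau_2$ is the sum of $\tau_3$ and a trace in the preceding triple. So if one of $\tau_1,\tau_2$ has order $m$, the other has order zero. This situation occurs, since each $\tau_3$ becomes one of the next $\tau_1,\tau_2$. The cubic equation then forces $\tau_3$ to have order $m$. The next move must retain the trace of order zero, which reproduces the situation. Hence one move repeats forever, a contradiction.

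*Step 2: an irreducible $f$-invariant subvariety $Z$ with infinite projections to both factors is all of $S\times(\mathbb C^*)^2$.* On exponents of $(d_1,d_2)$, the map $f$ acts by a matrix in $SL_2(\mathbb Z)$ of trace at least $3$. Such a matrix has no nonzero periodic vector. So no Laurent polynomial with two or more terms is preserved up to a unit, whether its coefficients lie in $\mathbb C$ or in $\mathbb C(S)$.

The first case and Step 1 show that $Z$ dominates both factors. The second case excludes $\dim Z=3$.

Suppose $\dim Z=2$. The largest open subset of $S$ over which $Z$ is a finite unramified cover is nonempty and $f$-invariant. By Step 1 its complement is finite. Near a smooth point of that complement, a punctured ball is simply connected. So the branches of $d_1^{\pm1},d_2^{\pm1}$ are single-valued there, and they extend across the point by Hartogs' theorem.

The line $\tau_1=2$, $\tau_3=\tau_2+\sqrt{-\Delta}$ lies in the smooth part of $S$. By Step 1, its images under powers of $f$ are distinct curves, each isomorphic to $\mathbb C$. On each of them, every branch of $d_1$ or $d_2$ is an entire algebraic function without zeros, hence constant. Thus the generically finite map $Z\to(\mathbb C^*)^2$ contracts infinitely many curves, which is impossible.

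*Step 3: choice of levels.* Let $\mathcal P_K$ be the set of points of the pairs on the path of some $z_j$, with $j\ge K$, whose lengths lie in $[KH_j,N_j/K]$. These sets are nonempty and decrease with $K$. Their Zariski closures stabilize at an algebraic set $Z_\infty$ defined over $\overline{\mathbb Q}$.

Let $Z$ be a component of $Z_\infty$ of largest dimension. Each $\mathcal P_K\cap Z$ is dense in $Z$, and $Z$ has only countably many proper subvarieties over $\overline{\mathbb Q}$. Choose $Q_K\in\mathcal P_K\cap Z$ outside the first $K$ of them. Every subsequence of $(Q_K)$ is then Zariski dense in $Z$.

Pass to a subsequence on which the following moves converge. By (6), the limiting moves have bounded runs. This gives (a) and (b).

Let $f_i$ be the composition of the first $i$ limiting moves. For large $K$, we have $f_i(Q_K)\in\mathcal P_{\lfloor K/2^i\rfloor}$. So each $f_i(Z)$ is a component of $Z_\infty$. Some component recurs infinitely often, and it is therefore invariant under a composition that uses both moves.

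Its two projections are infinite, since $d_1\to0$ and $\tau_1\to\infty$ along our points. By Step 2, that component, and hence $Z$, is the whole space.

Thus $(\tau_1,\tau_2,d_1,d_2)$ is generic along the sequence. It is related to $(u,v,\ell,r)$ by the finite correspondence
$$
\tau_1^2=(1+u)^2/u,\qquad \tau_2^2=(1+v)^2/v,\qquad d_1^2=\ell^2u,\qquad d_2^2=r^2v.
$$
This proves (c). ∎

### B.4 The Diophantine estimate

*Proof of Lemma 4.4.* We carry out Mahler's auxiliary-polynomial argument [15] on the Zariski closure of the data.

Suppose the sequence is negligible. Multiplying $\omega_j$ by $2^{-\lceil Cn_j\rceil}$, we may assume that $P_j\triangleq(X_j,\omega_j)$ satisfies $|P_j|\le e^{-cn_j}$. It still has size $O(n_j)$.

Pass to a subsequence whose Zariski closure $Z$ is minimal. Then $Z$ is irreducible and contains the origin. A polynomial outside its ideal $\mathfrak q$ vanishes at only finitely many $P_j$. Fix a number field $\mathbb K$ over which $Z$ and the series $E_i$ are defined, and put $e\triangleq\dim Z$.

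By genericity, $Z$ dominates the $X$-space. Also $\omega\not\equiv0$ on $Z$. So every nonempty Euclidean open subset of $Z$ contains the graph of a nonzero local algebraic function $\omega(X)$. By independence, $E\triangleq\sum_i\omega_iE_i(X)$ vanishes identically on no such subset near the origin. The germ of $Z\cap\{E=0\}$ at the origin therefore has dimension at most $e-1$.

Let $\mathfrak m$ be the ideal of the origin. The Hilbert–Samuel dimension theorem gives
$$
\dim_{\mathbb K}\ \mathbb K[X,\omega]\big/\big(\mathfrak q+(E)+\mathfrak m^M\big)=O(M^{e-1}),
$$
where $E$ is truncated at degree $M$. On the other hand, the polynomials of degree at most $q$ span a space of dimension at least $q^e/e!$ modulo $\mathfrak q$.

Fix an integer $K$, set $M=Kq$, and take $q$ large. Comparing dimensions gives a polynomial $Q\notin\mathfrak q$ over $\mathbb K$, of degree at most $q$, that lies in $\mathfrak q+(E)+\mathfrak m^{Kq}$. Since $E(P_j)$ is negligible,
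$$
0<|Q(P_j)|=O(e^{-cKqn_j})
$$
for large $j$. Liouville's inequality gives $|Q(P_j)|\ge c_Qe^{-Cqn_j}$, with $C$ independent of $K$ and $q$. Choosing $K>C/c$ is a contradiction. ∎
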